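# Possible Winners over Partitioned Preferences: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Possible-Winner problem, one must decide whether incomplete votes can be completed so that a given candidate wins. For partitioned votes and positional scoring rules, Kenig (2018) states that the problem is polynomial for 2-valued rules and for $(2,1,\dots,1,0)$, and NP-complete for all rules with at least four score values and a large class with three. We show that both hardness statements are false as stated, unless P = NP. For example, the problem is polynomial for $(3,2,\dots,2,1,\dots,1,0)$ when the numbers of twos and ones are balanced.

We give a short proof of a corrected theorem. It retains the tractable cases. A single reduction then gives NP-completeness when every sufficiently long scoring vector has two different positive gaps, or at least six values, or satisfies one of two conditions on the multiplicities of its values. Some rules with three, four or five equally spaced values remain unclassified.

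## 1 Introduction

A group that decides by voting may have to do so before its members have ranked all the alternatives. Konczak and Lang [10] asked which candidates can still win in this situation. This is the Possible-Winner problem. For pure positional scoring rules and arbitrary partial orders, it is polynomial for plurality and veto and NP-complete otherwise, by results of Betzler and Dorn [4] and Baumeister and Rothe [3].

Ratings and grades produce a special kind of partial order, in which the candidates fall into ranked classes. Kenig [9] studied the problem for these *partitioned preferences*. Her hardness argument combines a theorem of Dey and Misra [6], a lemma for prescribing scores, and two reductions from 3-Dimensional Matching. Chakraborty and Kolaitis [5] later gave a more uniform proof of the classification for arbitrary partial orders. That proof uses partial chains, which need not be partitioned. They also prove hardness for several families of rules on doubly-truncated ballots, which are partitioned. For partitioned preferences in general they quote Kenig's classification, and we know of no other proof of it.

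That classification cannot be proved at its stated strength without proving P = NP. We give a polynomial algorithm for pure rules that it declares NP-complete, and we locate the error in its second reduction. The same algorithm settles the rules left open in [9, 5].

We then prove a corrected theorem, whose hardness part is one reduction from satisfiability. It handles unique winners and co-winners together and needs no imported score lemma or tightness calculation. The only outside results we use are the integral maximum-flow algorithm and the NP-completeness of a standard variant of SAT.

Several ingredients come from earlier work. Fixing the distinguished candidate and computing a flow is Kenig's algorithm, and private filler candidates appear in her first reduction. Encoding variables by a large score difference and clauses by a small one is the method of Dey and Misra [6], also familiar from graph balancing [1, 7]. Adjusting scores by cyclic shifts and swaps is standard [2, 5]. What we add to the reduction is that the large difference may span a whole interval of positions, which may serve one variable or all of them.

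## 2 Preliminaries

### 2.1 Orders and rankings

Let $\mathcal C$ be a set of $m$ candidates. A *ranking* is a linear order on $\mathcal C$. A *partitioned vote* is an ordered partition $A_1\succ\dots\succ A_p$ of $\mathcal C$ into *classes*. It is *extended* to a ranking by ordering each class. A ranking is itself a partitioned vote.

### 2.2 Elections

An instance of Possible-Winner consists of $\mathcal C$, a list of unweighted partitioned votes, and a candidate $c$. The other candidates are the *rivals*. In the *co-winner* version, we ask whether the votes have extensions in which no rival scores more than $c$. In the *unique-winner* version, every rival must score less than $c$. All our results hold for both versions.

### 2.3 Positional scoring rules

A rule $r$ specifies, for each $m\ge2$, a nonconstant, nonincreasing integer vector $\vec\alpha_m$ of length $m$, computable in time polynomial in $m$. A ranking gives each candidate the value at its position, and a candidate's score is its total over all votes. As usual, vectors are normalized to have last value $0$ and greatest common divisor $1$.

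A rule is *pure* if each vector arises from the previous one by inserting a value. It is *$K$-valued* if $\vec\alpha_m$ has exactly $K$ distinct values for all large $m$.

A *window* is an interval of positions, and its *drop* is its first value minus its last. A *gap* is a positive drop of a window of length two. A *run* is a maximal window of drop zero. A run is *interior* if it is neither the first nor the last.

A vector is *differentiating* if it has two gaps of different sizes [6]. The wording in [9] does not exclude zero differences, but they must be excluded, since otherwise $(2,1,\dots,1,0)$ would be differentiating.

The problem is in NP, because extensions can be guessed and scored. For each fixed $m$ it is in P: process the votes in turn, listing the polynomially many attainable score vectors. Our algorithms may therefore assume that $m$ is large.

## 3 Summary of Results

Theorem 5 of [9] makes three assertions. (We use the numbering of the arXiv version.)

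- **(K1)** The problem is in P for 2-valued rules and for $(2,1,\dots,1,0)$.
- **(K2)** It is NP-complete for rules with at least four distinct values.
- **(K3)** It is NP-complete for 3-valued rules that are differentiating, or whose first or last run has unbounded length.

The corrected statement is as follows. It does not require purity.

**Theorem 1.** *Let $r$ be a positional scoring rule, and let the votes be partitioned.*

1. *If $r$ is 2-valued or is $(2,1,\dots,1,0)$, then Possible-Winner is in P.*
2. *Possible-Winner is NP-complete if there is an $\varepsilon>0$ such that, for every sufficiently large $m$, the vector $\vec\alpha_m$ satisfies at least one of these conditions:*
   - *(a) it is differentiating;*
   - *(b) some interior run has length at most $m^{1-\varepsilon}$;*
   - *(c) two runs of length at least $m^{\varepsilon}$ have at least two other runs between them;*
   - *(d) it has at least six distinct values.*

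The next theorem shows why a correction is needed.

**Theorem 2.** *Over partitioned votes, Possible-Winner is in P for the following rules:*

1. *the rule $(3,\underbrace{2,\dots,2}_{\lceil m/2\rceil-1},\underbrace{1,\dots,1}_{\lfloor m/2\rfloor-1},0)$;*
2. *every rule $(\underbrace{2,\dots,2}_{k_2},\underbrace{1,\dots,1}_{k_1},\underbrace{0,\dots,0}_{k_0})$ in which $k_1\ge m/2$ for all large $m$ and $\min(k_0,k_2)$ is bounded by a constant.*

Part 2 includes the case of constant $k_0$ and $k_2$, which was left open in [9].

**Corollary 3.** *Each of (K2) and (K3) implies P = NP, even when restricted to pure rules.*

Theorems 1 and 2 do not form a dichotomy. A vector with at least three values that fails (a)–(d) has three, four or five consecutive values, and all its interior runs are longer than $m^{1-\varepsilon}$. Theorem 2 covers only some rules of this kind. For example, we neither prove nor refute (K3) for the rule with equally many twos, ones and zeros.

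The proof of Theorem 1 occupies Sections 4.1, 5 and 6, and is independent of Theorem 2.

## 4 Tractability

### 4.1 Two-valued rules and $(2,1,\dots,1,0)$

In any extension, we may exchange $c$ with the first member of its class. This does not hurt $c$ or help any rival. We therefore split $c$ off at the front of its class in every vote, which fixes its score $s$. Put $b=s$ in the co-winner version and $b=s-1$ in the unique-winner version.

Each remaining class occupies a fixed window of length at most $m-1$. We call the class, together with the values of that window, a *block*. A *solution* distributes the values of each block among its members, one each, so that every rival receives at most $b$ in total. Thus $c$ is a possible winner exactly when a solution exists.

A block is *narrow* if its values lie in $\{\beta,\beta+1\}$ for some integer $\beta$.

**Lemma 4.** *If all blocks are narrow, the existence of a solution can be decided in polynomial time.*

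*Proof.* Let each block first give its value $\beta$ to all its members. Let $u(a)$ be $b$ minus the total that rival $a$ has now received, and reject if some $u(a)$ is negative. A block $B$ with $p_B$ values equal to $\beta+1$ must still give one point each to $p_B$ distinct members.

Join a source to each block $B$ with capacity $p_B$, each block to its members with capacity $1$, and each rival $a$ to a sink with capacity $u(a)$. Solutions correspond to integral flows of value $\sum_B p_B$. ∎

### 4.2 Rules with long interior runs

Consider a rule from Theorem 2, with $m\ge8$. No block contains both the first and the last position. Hence a block that is not narrow has $k_+\ge1$ values $\beta+1$, a whole run of $k$ values $\beta$, and $k_-\ge1$ values $\beta-1$. We call such a block *wide*. Here $k\ge(m-3)/2$, and $\min(k_+,k_-)$ is bounded by a constant.

We *relax* a wide block by replacing it with two narrow blocks on the same members. The first gives $1$ to $k_+$ members and $0$ to the rest. The second gives $\beta-1$ to $k_-$ members and $\beta$ to the rest. A *relaxed solution* is a solution of the instance in which every wide block is relaxed.

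If the two chosen sets share $j$ members, then the totals $\beta+1,\beta,\beta-1$ occur
$$k_+-j,\qquad k+2j,\qquad k_--j$$
times, respectively. Every distribution with these multiplicities and $j\ge0$ arises in this way. We call $j$ the *defect* of the block, and call the block *exact* if $j=0$. Solutions are the relaxed solutions in which all wide blocks are exact.

The following lemma, proved in the appendix, lets us test the wide blocks one at a time.

**Lemma 5.** *For a rule from Theorem 2 and large $m$, suppose that there are at least three wide blocks and that each is exact in some relaxed solution. Then a solution exists.*

*Proof of Theorem 2.* To force a wide block to be exact, guess the recipients of its top value or of its bottom value, whichever are fewer. There are polynomially many guesses, and each splits the block into two narrow blocks.

If there are at most two wide blocks, try all joint guesses and apply Lemma 4. Otherwise, for each wide block in turn, try its guesses, relax the other wide blocks, and apply Lemma 4. Accept if every wide block has a successful guess. This condition is clearly necessary, and it is sufficient by Lemma 5. ∎

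## 5 Hardness

We reduce from satisfiability of CNF formulas in which every literal occurs in at most two clauses. This problem is NP-complete [11, Proposition 9.3].

**Definition 6.** Consider a scoring vector of length $m$ with smallest gap $d$. It is *$N$-rich* if

- **(R1)** some window of length at most $m/N$ has drop greater than $d$, or
- **(R2)** two runs of length at least $N$ have values that differ by at least $3d$.

**Lemma 7.** *Let $\varphi$ be a formula as above, with $n\ge1$ variables and $q$ clauses, and let $N=2n+q+2$. Given an $N$-rich vector $\vec\alpha_m$, one can construct, in time polynomial in $m$, a partitioned election with $m$ candidates in which $c$ is a possible winner if and only if $\varphi$ is satisfiable.*

In the reduction, a false literal receives $D>d$ points, and every clause must pass $d$ points to one of its literals. No literal can afford both.

*Proof.* Choose a window $W$ and a number $t$ as follows.

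- Under (R1), let $W$ be the given window and let $t=1$.
- Otherwise, let $W$ begin with the last $n$ positions of the higher run in (R2) and end with the first $n$ positions of the lower run. Let $t=n$, and add the clause $x\vee\bar x$ to $\varphi$ for every variable $x$.

Let $D$ be the drop of $W$, and put $T=\max(D,2d)$. In both cases:

- the first $t$ values of $W$ are equal, and so are the last $t$;
- every literal occurs in at most $T/d$ clauses;
- $D\le T<D+d$.

**Candidates.** Divide the variables into $n/t$ groups of size $t$. The candidates are $c$, a donor $g$, the $2n$ literals, the clauses, and $|W|-2t$ private *fillers* for each group.

Under (R1), this makes $n|W|+q+2\le N|W|\le m$ candidates. Under (R2), it makes $|W|+n+q+2\le m$, because at least $2(N-n)$ positions lie outside $W$. Add further fillers, belonging to no group, to reach $m$.

**Votes.** The $m$ cyclic shifts of a ranking give all candidates the same total. Each gadget below consists of these $m$ votes, with the original ranking modified as described. Unspecified positions are filled arbitrarily.

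- *For each group:* fill $W$ with its positive literals, its fillers and its negative literals, in this order. Modify the ranking by merging $W$ into one class. This is the *group vote*.
- *For each clause $K$ and literal $\ell\in K$:* place $K$ immediately before $\ell$, across a gap $d$. Modify the ranking by merging these two into one class. If an extension reverses them, we say that $\ell$ *overtakes* $K$.
- *For a bonus of $\delta\in\{d,D\}$ to a candidate $a$:* place $g$ first and $a$ last in a window of drop $\delta$. Modify the ranking by exchanging them.

Give a bonus of $D$ to each positive literal, $T$ to each filler, and $T+d$ to each clause. Give $c$ a bonus of $T$ in the co-winner version and $D+d$ in the unique-winner version. Each bonus takes at most three gadgets, so the construction is polynomial.

**Scores.** Without the modifications, all candidates would have the same score. We measure scores from this common value. Given an extension, let $p(\ell)\in[0,D]$ be the value that literal $\ell$ receives in its group vote, minus the last value of $W$. The scores are:

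| Candidate | Score |
|---|---|
| $c$ | its bonus |
| $g$ | at most $0$ |
| filler | $T$ plus its change of value in its group vote, if any |
| clause $K$ | $T+d-d\cdot\#\{\text{literals that overtake }K\}$ |
| literal $\ell$ | $p(\ell)+d\cdot\#\{\text{clauses that }\ell\text{ overtakes}\}$ |

Since $T<D+d$, the next two implications prove the lemma in both versions.

**If $\varphi$ is satisfiable, some extension gives every rival at most $T$.** Fix a satisfying assignment. In each group vote, put the false literals first in $W$ and the true literals last, and leave the fillers in place. Let true literals overtake all their clauses, and false literals none.

A false literal scores $D\le T$. A true literal scores at most $(T/d)\,d=T$. Every clause is overtaken and so scores at most $T$. Every filler scores $T$.

**If some extension gives every rival less than $D+d$, then $\varphi$ is satisfiable.** Call a literal $\ell$ *high* if $p(\ell)=D$. A high literal overtakes no clause. Every clause is overtaken, since otherwise it scores $T+d\ge D+d$. Hence every clause contains a literal that is not high.

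No filler gains value in its group vote, because any gain is at least $d$. So the positions of $W$ with the top value go only to literals and to fillers that had this value originally. Each group therefore has at least $t$ high literals.

Under (R1), this says that every variable has a high literal. Under (R2), there are at least $n$ high literals, and the added clauses allow at most one per variable, so the same conclusion holds. The literals that are not high are thus mutually consistent, and making them true satisfies $\varphi$. ∎

## 6 Putting it all together

*Proof of Theorem 1.* For part 1, a normalized 2-valued vector has values $0$ and $1$, so all blocks are narrow. They are also narrow for $(2,1,\dots,1,0)$, since no block contains both the first and the last position. Lemma 4 applies.

For part 2, decreasing $\varepsilon$ only weakens the hypothesis, so assume that $1/\varepsilon$ is an integer and is at least $2$. Given $\varphi$, take $N$ as in Lemma 7. Let $m$ be the larger of $(3N)^{1/\varepsilon}$ and the constant beyond which the hypothesis holds. Then $m$ is polynomial in $N$, and it suffices to show that $\vec\alpha_m$ is $N$-rich.

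- Under (a), the largest gap gives (R1) with a window of length $2$.
- Under (b), the run and its two neighbouring positions form a window of drop at least $2d$ and length at most $3m^{1-\varepsilon}\le m/N$. This gives (R1).
- Under (c), the two runs have length at least $N$ and are separated by at least three gaps. This gives (R2).
- Under (d), the second and fifth runs are interior. If either has length at most $\sqrt m$, then (b) holds. Otherwise (c) holds. ∎

The same argument gives hardness whenever, for each $N$, the rule has some $N$-rich vector of length polynomial in $N$: try the lengths in turn. Also, each constructed vote has at most one class with more than one member. The hardness results therefore hold for doubly-truncated ballots.

*Proof of Corollary 3.* For $m\ge4$, consider the rule of Theorem 2(1) and the rule $(2,1,\dots,1,0,\dots,0)$ with $\lceil m/2\rceil$ ones. Preceded by $(1,0)$ and $(2,1,0)$, both are pure. The first has four values, so it falls under (K2). The second is 3-valued with an unbounded last run, so it falls under (K3). By Theorem 2, the problem is in P for both. ∎

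## References

1. Y. Asahiro, J. Jansson, E. Miyano, H. Ono and K. Zenmyo. Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. *J. Comb. Optim.* 22:78–96, 2011.
2. D. Baumeister, M. Roos and J. Rothe. Computational complexity of two variants of the possible winner problem. *AAMAS*, 2011.
3. D. Baumeister and J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.*, 2012. arXiv:1108.4436.
4. N. Betzler and B. Dorn. Towards a dichotomy for the Possible Winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.*, 2010. arXiv:0911.3492.
5. V. Chakraborty and P. G. Kolaitis. The complexity of possible winners on partial chains. arXiv:2002.12510, 2020.
6. P. Dey and N. Misra. On the exact amount of missing information that makes finding possible winners hard. *MFCS*, 2017. arXiv:1610.08407.
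7. T. Ebenlendr, M. Krčál and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *SODA*, 2008.
8. L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
9. B. Kenig. The complexity of the Possible Winner problem over partitioned preferences. arXiv:1802.09001, 2018. Conference version in *AAMAS*, 2019.
10. K. Konczak and J. Lang. Voting procedures with incomplete preferences. *IJCAI Workshop on Advances in Preference Handling*, 2005.
11. C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

## Appendix

### Proof of Lemma 5

We adapt the augmenting-path argument for flows [8]. Suppose that no solution exists.

We first remove slack. Let $\Delta$ be $(m-1)b$ minus the sum of all values in all blocks. A relaxed solution exists, so $\Delta\ge0$. Add $\Delta$ narrow blocks, each containing all rivals and having values $(1,0,\dots,0)$. Any solution or relaxed solution extends to these blocks by handing out the missing points, and deleting the blocks preserves feasibility. We may thus assume that *every relaxed solution gives every rival exactly $b$ points*.

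In a relaxed solution, the *sign* of a member of a wide block $B$ is the value it receives there minus $\beta$. The permitted sign vectors are those in $\{-1,0,1\}^B$ with sum $k_+-k_-$ and at most $k_+$ entries $+1$. Let $Z(B)$ be the set of members with sign $0$. Then
$$|Z(B)|\ge\frac{m-3}{2},\qquad\text{and}\qquad |Z(B)|\ge\frac{m+1}{2}\ \text{ if $B$ is inexact.}\tag{1}$$

**Step 1: only one block need be inexact.** There are $m-1$ rivals. By (1), the zero sets of two inexact blocks share two rivals. Give these rivals the signs $+1,-1$ in one block and $-1,+1$ in the other. All totals are preserved, and both defects decrease. Repeating this, we reach a relaxed solution with just one inexact block $B$.

By hypothesis, $B$ is exact in some relaxed solution $S^*$. Let $A$ be the set of members with sign $+1$ in $B$ under $S^*$. Among the relaxed solutions whose only inexact block is $B$, choose $S$ to maximize the sum of the signs of $A$ in $B$. From now on, signs and zero sets refer to $S$.

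**Pushing along a path.** For every block $B'\ne B$, draw an arc $x\to y$ labelled $B'$ whenever $x,y\in B'$ and $x$ receives exactly one point more than $y$ in $B'$. Call a simple path *clean* if consecutive arcs have different labels.

On a clean path, arcs with the same label are vertex-disjoint. We can therefore exchange the two values on every arc simultaneously. The first vertex loses one point, the last gains one, and all other totals and all defects are unchanged.

Suppose that the endpoints are distinct members of $B$, the first with sign less than $1$ and the last with sign greater than $-1$. We can restore their totals by raising the first sign by one and lowering the last by one. Since $B$ was inexact, it still has at most $k_+$ signs $+1$. The result is a relaxed solution in which every wide block other than $B$ is exact. We call this operation a *push*.

**Step 2: $Z(B)$ meets $Z(B')$ for every other wide block $B'$.** For the rules of Theorem 2(2), both sets have at least $m/2$ members, so they meet.

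For the four-valued rule, $\min(k_+,k_-)=1$, so $B$ has defect $1$. Suppose that the two sets are disjoint. By (1), they partition the rivals. Choose $x$ and $z$ with signs $+1$ and $-1$ in $B'$. Both lie in $Z(B)$. In a third wide block $B''$, choose $u\notin\{x,z\}$ with sign $0$ and $w$ with sign $-1$. This is possible because $|Z(B'')|\ge3$ when $m\ge8$.

Giving $x,z$ the signs $+1,-1$ in $B$ and $0,0$ in $B'$ produces the same situation with $B$ and $B'$ interchanged. This step does not use the maximality of $S$, so we may assume that $u\in Z(B)$.

If $w\in Z(B)$, push along $u\to w$. Otherwise $w\in Z(B')$, and we push along $u\to w\to z$, whose labels are $B''$ and $B'$. In either case the endpoints are distinct members of $Z(B)$, so $B$ becomes exact. We obtain a solution, a contradiction.

**Step 3: $S$ can be improved.** Using the signs in $B$, define the disjoint sets
$$X=\{a\in A:\operatorname{sign}(a)<1\},\qquad Y=\{a\in B\setminus A:\operatorname{sign}(a)>-1\}.$$
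Then $Z(B)\subseteq X\cup Y$. Also $X\ne\emptyset$, because $B$ is inexact.

We claim that some path leads from $X$ to $Y$. Let $U$ be the set of rivals reachable from $X$, including $X$ itself, and suppose that $U$ misses $Y$. We compare the points that $U$ receives under $S$ and $S^*$.

- In a block $B'\ne B$, the distinct values are consecutive integers. Since no arc leaves $U$, the members of $U\cap B'$ hold the lowest values of $B'$ under $S$. No relaxed solution gives them a smaller total there. For a wide block, this holds because taking the lowest values minimizes their total in both of its narrow parts at once.
- In $B$, each member of $U\cap B$ either lies in $A$ or has sign $-1$. It therefore receives at least as much under $S^*$ as under $S$. Members of $X$ receive strictly more.

Thus $U$ receives more under $S^*$ than under $S$, although both totals equal $b|U|$. This proves the claim.

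Take a shortest path from $X$ to $Y$. Suppose that it has consecutive arcs $x\to h\to z$ with the same label $B'$. Then $B'$ is wide, and $x,h,z$ have signs $+1,0,-1$ in it. By Step 2, there is an $h'\in Z(B)\cap Z(B')$, and both $x\to h'$ and $h'\to z$ are arcs. If $h'\in X$, we can start the path at $h'$. If $h'\in Y$, we can end it at $h'$. Either choice gives a shorter path, which is impossible.

The path is therefore clean. Pushing along it increases the sum of the signs of $A$ in $B$. The result is either a solution or a relaxed solution that contradicts the choice of $S$. ∎

### The error in the earlier reduction

Lemma 14 of [9] represents each triple $(x,y,z)$ of a 3-Dimensional Matching instance by a class $\{x,y,z\}\cup H$ with values $(\beta+1,\beta,\dots,\beta,\beta-1)$. The same filler set $H$ is used for every triple. When each element lies in two triples, the prescribed score limits allow a total sign of $0$ to each $x$ and each filler, $+1$ to each $y$, and $-1$ to each $z$.

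Suppose that $H$ contains distinct candidates $h,h'$, and consider the following instance and extension.

| Triple | Sign $+1$ | Sign $-1$ |
|---|---|---|
| $(x_1,y_1,z_1)$ | $y_1$ | $z_1$ |
| $(x_1,y_2,z_2)$ | $y_2$ | $z_2$ |
| $(x_2,y_1,z_2)$ | $h$ | $h'$ |
| $(x_2,y_2,z_1)$ | $h'$ | $h$ |

Every limit is met, so $c$ is a co-winner. Yet any two triples intersect, so there is no perfect matching. The step that fails is the claim that the top position of each such class must go to an $x$ or a $y$. A shared filler can take that position and give the point back in another vote. Lemma 7 avoids this because each filler can move in at most one vote.
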